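# Fully Distributed Consensus without Adaptive Gains: Time-Invariant Homogeneous Protocols Exist for All Strongly Connected Graphs Exactly When the Unstable Eigenvalues Are Real

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gains are the standard means of synchronizing exponentially unstable linear agents without global information. This paper asks when they are needed at all. We consider identical stabilizable agents that use relative states and exchange internal states. We seek one time-invariant protocol that makes the disagreement and the internal states exponentially input-to-state stable on every strongly connected directed graph. Among protocols that are positively homogeneous, or approximately so at small or large amplitudes, one exists if and only if every eigenvalue of the agent in the open right half-plane is real. Sufficiency is proved with a piecewise linear protocol with fixed gains. Necessity is proved by a fixed point argument that produces exponentially growing solutions on long rings, even for discontinuous protocols. For controllable agents, a decay rate $\gamma>0$ independent of the graph is achievable in this class exactly when every nonreal eigenvalue has real part at most $-\gamma$. The constants in the estimates depend on the graph. One additional, undisturbed clock state per agent removes the spectral condition. If agents see only a weighted average of their neighbors, with unknown weights, no protocol in the class tolerates any exponentially unstable mode.

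## 1. Introduction

Consensus of linear agents underlies many algorithms for cooperative control and distributed optimization [1]. When the agents have no eigenvalue in the open right half-plane, a fixed linear protocol that exchanges controller states works on every strongly connected graph [2]. For exponentially unstable agents, the known linear designs need a coupling gain inversely proportional to the algebraic connectivity [3, 4]. That number is global information. A recent result for switching graphs likewise bounds the admissible instability by quantities of the graph [5]. Static linear protocols with fixed gains lose stability on large networks even for chains of three integrators [6], a defect that additional communication can repair [7].

The usual remedy is to let the gains grow with the disagreement. This gives fully distributed protocols on undirected and directed graphs [8, 9], with edge-based and node-based versions for optimization [10]. However, such gains remember every transient, and persistent noise makes them drift. Leakage bounds the gains but yields only ultimate boundedness of the error [11]. A dead zone also yields approximate agreement [12].

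Liu, Jiang, Zhang, and Mei [13] sought exact convergence together with gains that come back down. On each edge they use a damped law of the form

$$
\dot\xi=\|P(y_i-y_j)\|^2-\sigma(\xi-\tilde\xi),\qquad \dot{\tilde\xi}=\rho(\xi-\tilde\xi). \tag{1}
$$

This damping is only partial, since $\rho\xi+\sigma\tilde\xi$ has derivative $\rho\|P(y_i-y_j)\|^2\ge0$. Their work therefore raises a basic question. Can a fully distributed protocol for unstable agents be damped *completely*, so that all its internal states return to rest?

We answer this question for time-invariant protocols that have a homogeneous approximation, which we call regular (Definition 5). The class includes all smooth or piecewise linear protocols that vanish at rest, and many discontinuous ones. For stabilizable agents on fixed strongly connected graphs, the answer is yes exactly when the exponentially unstable modes do not oscillate (Theorem 7). In that case no adaptation is needed.

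The reason is that a real mode orders the agents, and free motion preserves the order. If each agent follows its highest neighbor, the highest agent acts as a leader, and the algebraic connectivity plays no role. An oscillating mode provides no such order, and we show that no homogeneous protocol can compensate for this.

Several ingredients are known. Max-consensus and one-sided coupling have been studied in [14, 15], and the advantage of tree-like information flow was observed in [16]. The internal reference state that we use is due to [2]. Rotating waves in symmetric networks have been found by global Hopf bifurcation [17, 18]. We are not aware of an earlier use of max-coupling to dispense with adaptation for unstable agents, or of an earlier obstruction that applies to all homogeneous protocols. Our results concern the consensus mechanism of [13]. We do not treat the minimization of a sum of costs.

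Section 2 collects preliminaries, and Section 3 states the problem and the main theorem. Section 4 treats edge-based designs, and Section 5 treats node-based designs. Examples are given in Section 6, and Section 7 concludes.

## 2. Notations and Preliminaries

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a signal $w$, $\|w\|_{[0,t]}$ is the essential supremum of its Euclidean norm on $[0,t]$. Maxima of vectors and the positive part $[x]_+=\max\{x,0\}$ are taken componentwise. For vectors $x_1,\dots,x_m$, put

$$
\operatorname{osc}x=\max_{i,j}\|x_i-x_j\|_\infty .
$$

The imaginary unit is $\mathrm i$, and $\hat U_k=\frac1{2\pi}\int_0^{2\pi}U(\theta)e^{-\mathrm ik\theta}d\theta$.

A directed graph $G$ has nodes $1,\dots,m$, with $m\ge2$. Node $i$ receives information from the nodes in $N_i$, listed in a fixed order. The diameter of $G$ is $D$. A *ring* has $m\ge3$ and $N_i=\{i+j \bmod m:j\in J\}$, where $J=\{1\}$ (directed ring) or $J=\{-1,1\}$ (undirected ring).

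*Assumption 1.* The graph $G$ is fixed and strongly connected.

Under Assumption 1, any Laplacian with positive edge weights has a simple zero eigenvalue, and its other eigenvalues have positive real parts [1].

A set-valued map $H$ between Euclidean spaces is *admissible* if it is upper semicontinuous with nonempty compact convex values. Continuous functions and Filippov regularizations of locally bounded measurable functions are admissible. The map is *homogeneous* if $H(sx)=sH(x)$ for all $s>0$. An admissible homogeneous map satisfies $\|h\|\le\ell\|x\|$ for all $h\in H(x)$ and some $\ell>0$. Hence the differential inclusions built from such a map below have solutions for all time [19].

**Lemma 2** (see [19]). *Let $H$ be admissible and $X:[0,2\pi]\to\mathbb R^n$ continuous. Then $H(X(\cdot))$ has a measurable selection. Suppose that $X_k\to X$ uniformly, $s_k\to s$, $W_k\to W$ weakly in $L^2$, and $W_k\in s_kH(X_k)$ almost everywhere. Then $W\in sH(X)$ almost everywhere.*

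We abbreviate "absolute neighborhood retract" to ANR. A metrizable convex subset of a locally convex space is an ANR, and so is a metrizable space covered by finitely many open ANRs [20]. The next lemma is the Eilenberg–Montgomery theorem combined with homotopy invariance of the Lefschetz number.

**Lemma 3** (see [21, 22]). *Let $\mathcal Q$ be a compact metric ANR with nonzero Euler characteristic. Let $\Psi_t$, $t\in[0,1]$, be set-valued maps of $\mathcal Q$ into itself with nonempty compact contractible values, upper semicontinuous jointly in $t$ and the point. If $\Psi_0$ is the identity, then $x\in\Psi_1(x)$ for some $x\in\mathcal Q$.*

## 3. Problem Formulation

The agents obey

$$
\dot y_i=By_i+Cu_i+d_i,\qquad y_i\in\mathbb R^l,\quad u_i\in\mathbb R^q, \tag{2}
$$

where $(B,C)$ is known and stabilizable. Each agent has an internal state $z_i\in\mathbb R^p$. An *edge-based protocol* is a family of admissible maps $F_1,F_2,\dots$, used as follows:

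$$
(u_i,\ \dot z_i-d_i')\in F_{|N_i|}\Big(z_i,\ (y_j-y_i,\ z_j-z_i)_{j\in N_i}+n_i\Big). \tag{3}
$$

The disturbances $d_i,d_i'$ and the measurement noise $n_i$ are measurable and locally bounded, and we stack them in a vector $w$. A solution consists of absolutely continuous $y_i,z_i$ and measurable $u_i$ satisfying (2) and (3) almost everywhere.

The protocol uses no global information and no identifiers. It has no access to absolute states, so it cannot simply stabilize each agent. Adaptive gains, measured from their rest values, may be part of $z_i$. The error is

$$
\epsilon(t)=\max_{i,j}\|y_i(t)-y_j(t)\|+\max_i\|z_i(t)\| .
$$

*Definition 4.* A protocol *achieves damped consensus* if, for every strongly connected graph, there are $M,\gamma>0$ such that every solution satisfies

$$
\epsilon(t)\le Me^{-\gamma t}\epsilon(0)+M\|w\|_{[0,t]}. \tag{4}
$$

It has *uniform rate* $\gamma$ if the same $\gamma$ works for all these graphs. The constant $M$ may depend on the graph.

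Thus the agents agree exactly when $w=0$, the internal states forget their initial values, and bounded noise causes no drift.

*Definition 5.* An admissible map $F$ is *regular* if there is an admissible homogeneous map $H$, called a *model* of $F$, such that

$$
\inf_{s>0}\frac{\Delta(s)}s=0,\qquad \Delta(s)=\sup\{\operatorname{dist}(h,F(x)):\|x\|\le s,\ h\in H(x)\}.
$$

A protocol is regular if its maps are regular.

*Remark 6.* The following maps are regular.

1. Every admissible homogeneous map, with $H=F$.
2. Every locally Lipschitz function that vanishes at $0$ and has directional derivatives there. Take $H=F'(0;\cdot)$ and let $s\to0$.
3. A homogeneous map plus terms that are $o(\|x\|)$ at infinity, such as signs or fractional powers. Let $s\to\infty$.
4. The edge-based consensus law of [13] with complete leakage:
$$
\begin{gathered}
u_i=\sum_{j\in N_i}\Big(\xi_{ij}P(y_j-y_i)+|\varsigma_{ij}|\operatorname{sign}[P(y_j-y_i)]\Big),\\
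\dot\xi_{ij}=\|P(y_j-y_i)\|^2-\sigma(\xi_{ij}-\xi_0),\qquad
\dot\varsigma_{ij}=\|P(y_j-y_i)\|_1-\sigma\varsigma_{ij}.
\end{gathered}
$$
Take $z_i=(\xi_{ij}-\xi_0,\varsigma_{ij})_j$, delete the quadratic terms, and let $s\to0$.

In the last example $p$ depends on $|N_i|$. This is harmless, since our negative results use only graphs whose nodes all have the same number of neighbors.

**Theorem 7.** *Let $(B,C)$ be stabilizable.*

*(a) A regular edge-based protocol achieving damped consensus exists if and only if every eigenvalue of $B$ with positive real part is real.*

*(b) Let $\gamma>0$ and let $(B+\gamma I,C)$ be stabilizable. A regular edge-based protocol with uniform rate $\gamma$ exists if and only if every nonreal eigenvalue of $B$ has real part at most $-\gamma$.*

*When a protocol exists, it can be chosen homogeneous, piecewise linear, and globally Lipschitz. The conditions remain necessary if (4) is required only on directed rings, or only on undirected rings.*

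The proof is given in Section 4. The following lemma reduces necessity to homogeneous protocols.

**Lemma 8.** *Suppose that all agents of a graph use the same regular map $F$, and that (4) holds on this graph. Then (4) holds, with the same constants, when $F$ is replaced by its model $H$.*

*Proof.* Take a solution for $H$ on $[0,t]$, and let $R>0$ bound the arguments of $H$ along it. Multiply the solution and $w$ by $s/R$. The result is again a solution for $H$, now with arguments bounded by $s$.

Replace each selected value of $H$ by its nearest point in the corresponding value of $F$, and absorb the difference into $d_i$ and $d_i'$. This gives a solution for $F$ with the same states. Its disturbance is at most $(s/R)\|w\|_{[0,t]}+M'\Delta(s)$, where $M'$ depends only on $m$ and $C$. Apply (4), multiply by $R/s$, and let $\Delta(s)/s\to0$. □

## 4. Edge-Based Designs

### 4.1. Real unstable modes

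Let $\gamma\ge0$, and choose $P$ so that $B-CP+\gamma I$ is Hurwitz. Choose coordinates in which $B=\operatorname{diag}(B_1,B_2)$, where $B_1$ is real upper triangular and $B_2$ has no real eigenvalue. A change of coordinates affects only the constant $M$ in (4). Choose $b>0$ with $b>\gamma+\lambda$ for every eigenvalue $\lambda$ of $B_1$, and choose $c\ge4b$.

Agent $i$ forms the reference $r_i=y_i-z_i=(r_i^1,r_i^2)$ and applies

$$
u_i=-Pz_i,\qquad \dot z_i=(B-CP)z_i-v_i, \tag{5}
$$

where $v_i=(v_i^1,v_i^2)$ is given by

$$
v_i^1=c\max_{j\in N_i}\,[r_j^1-r_i^1]_+,\qquad
v_i^2=\frac1{|N_i|}\sum_{j\in N_i}(r_j^2-r_i^2). \tag{6}
$$

This protocol has the form (3), because $r_j-r_i=(y_j-y_i)-(z_j-z_i)$. All its parameters depend only on $(B,C,\gamma)$. With disturbances, (2) and (5) give

$$
\dot r_i=Br_i+v_i+d_i-d_i'. \tag{7}
$$

In the next two lemmas, the gains $\xi_{ij}(t)\ge c$ and the inputs $f_i(t)$ are measurable and locally bounded.

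**Lemma 9.** *Under Assumption 1, let $c\ge4b>0$, and let the scalars $x_i$ satisfy*

$$
\dot x_i=bx_i+\max_{j\in N_i}\xi_{ij}[x_j-x_i]_++f_i .
$$

*Then*

$$
\operatorname{osc}x(t)\le16^{bD/c}\Big(\operatorname{osc}x(0)+\int_0^t\operatorname{osc}f\,d\tau\Big). \tag{8}
$$

*Proof.* Fix $s\ge0$. For $t\ge s$, define

$$
\tilde x_i(t)=e^{-b(t-s)}x_i(t)-\int_s^te^{-b(\tau-s)}\min_kf_k(\tau)\,d\tau .
$$

Then

$$
\dot{\tilde x}_i=\max_{j\in N_i}\xi_{ij}[\tilde x_j-\tilde x_i]_++\tilde f_i,\qquad 0\le\tilde f_i\le\operatorname{osc}f .
$$

In particular, every $\tilde x_i$ is nondecreasing. Let $\bar x=\max_i\tilde x_i$. The coupling vanishes at a maximizing agent, so

$$
\bar x(t)\le\bar x(s)+\int_s^t\operatorname{osc}f\,d\tau . \tag{9}
$$

Let $i_0$ be a maximizing agent at time $s$. Every agent is the end of a path $i_0,i_1,\dots$ of length at most $D$ with $i_{k-1}\in N_{i_k}$. Along such a path, put

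$$
g_k=\bar x(s)-\tilde x_{i_k},\qquad \beta_k=2^ke^{-c(t-s)/2}\operatorname{osc}x(s).
$$

We have $g_0\le0\le\beta_0$ and $g_k(s)\le\beta_k(s)$. For $k\ge1$,

$$
\dot g_k\le-c(g_k-g_{k-1}),\qquad \dot\beta_k=-c(\beta_k-\beta_{k-1}).
$$

By induction and comparison, $g_k\le\beta_k$. Also $g_k\le\operatorname{osc}x(s)$, by monotonicity. Together with (9), this gives

$$
\operatorname{osc}x(t)\le e^{b(t-s)}\Big(\min\{1,\,2^De^{-c(t-s)/2}\}\operatorname{osc}x(s)+\int_s^t\operatorname{osc}f\,d\tau\Big). \tag{10}
$$

Let $T=4D\ln2/c$. Then $e^{bT}=16^{bD/c}\le2^D$ and $2^De^{-cT/2}=2^{-D}$. So on an interval of length $T$, the coefficient of $\operatorname{osc}x(s)$ in (10) is at most one. Divide $[0,t]$ into an initial interval of length less than $T$, followed by intervals of length $T$. Applying (10) to each interval proves (8). □

**Lemma 10.** *Under Assumption 1, let $c\ge4b>0$. Let $A$ be real upper triangular, with diagonal entries less than $b-\gamma$. There are $\gamma'>\gamma$ and $M$ such that every solution of*

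$$
\dot x_i=Ax_i+\max_{j\in N_i}\xi_{ij}[x_j-x_i]_++f_i
$$

*satisfies*

$$
\operatorname{osc}x(t)\le Me^{-\gamma't}\operatorname{osc}x(0)+M\int_0^te^{-\gamma'(t-s)}\operatorname{osc}f(s)\,ds. \tag{11}
$$

*Proof.* Choose $\gamma<\gamma'<\min_k(b-A_{kk})$. Multiply the $k$th coordinate by $e^{(b-A_{kk})t}$. Since the coupling is homogeneous, Lemma 9 applies. It gives (11) for this coordinate, with rate $b-A_{kk}$ and with the later coordinates included in the input.

The convolution of $e^{-(b-A_{kk})t}$ with $e^{-\gamma't}$ is at most a constant times $e^{-\gamma't}$. Induction from the last coordinate to the first proves (11). □

**Theorem 11.** *Let $\gamma\ge0$ and let $(B+\gamma I,C)$ be stabilizable. Suppose that every nonreal eigenvalue of $B$ has real part at most $-\gamma$. On every strongly connected graph, protocol (5), (6) satisfies (4) with some rate larger than $\gamma$.*

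*Proof.* The maps in (6) are globally Lipschitz, so noise changes $v_i$ by at most a constant times $\|n_i\|$. By (7), $r^1$ satisfies the equation of Lemma 10 with $A=B_1$, $\xi_{ij}=c$, and $\operatorname{osc}f\le M\|w\|$.

The component $r^2$ obeys a linear system with matrix $I\otimes B_2-L\otimes I$, where $L$ is the Laplacian with weights $1/|N_i|$. Modulo the consensus subspace, its eigenvalues are the differences of an eigenvalue of $B_2$ and a nonzero eigenvalue of $L$. Their real parts are less than $-\gamma$. Hence, for some $\gamma'>\gamma$,

$$
\operatorname{osc}r(t)\le Me^{-\gamma't}\operatorname{osc}r(0)+M\|w\|_{[0,t]}. \tag{12}
$$

Decrease $\gamma'>\gamma$, if necessary, so that $B-CP+\gamma'I$ is Hurwitz. Since $\|v_i\|\le M(\operatorname{osc}r+\|w\|)$, equations (5) and (12) bound $z_i$ by the right side of (4) with rate $\gamma'$. Finally, $y_i=r_i+z_i$. □

*Remark 12.* Sometimes no internal state is needed. Suppose that $B=\operatorname{diag}(B_+,B_-)$, with $B_+$ real upper triangular and $B_-$ Hurwitz. Suppose also that the corresponding block $C_+$ of $C$ has a right inverse $C_+^\dagger$. For large enough $c$, depending only on $B_+$, the memoryless protocol

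$$
u_i=c\,C_+^\dagger\max_{j\in N_i}[y_j^+-y_i^+]_+
$$

achieves damped consensus. Indeed, Lemma 10 applies to $y^+$, and the differences $y_i^--y_j^-$ obey a stable linear system driven by $u_i-u_j$ and $d_i-d_j$.

For the scalar agent $\dot y_i=ay_i+u_i$ with $a>0$, take $c\ge4(a+\gamma)$. With $w=0$, Lemma 9 gives

$$
\epsilon(t)\le16^{(a+\gamma)D/c}e^{-\gamma t}\epsilon(0). \tag{13}
$$

The overshoot in (13) is exponential in the diameter. No protocol with bounded gain avoids this.

**Proposition 13.** *Let $B=a>0$ and $C=1$. Suppose that the protocol satisfies $\|h\|_\infty\le\ell\|x\|_\infty$ for all $h\in F_{|J|}(x)$, where $\ell\ge a$. On a ring with $m=4n$ agents, some undisturbed solution satisfies*

$$
\sup_t\epsilon(t)\ge\tfrac12\,2^{am/(80\ell)}\epsilon(0)>0 .
$$

*Proof.* Start from $z=0$, with $y_i=1$ for $1\le i\le2n$ and $y_i=0$ otherwise. Put $E_i=\max\{|y_{i+1}-y_i|,\|z_i\|_\infty\}$. Let $k_i$ be the distance around the ring, ignoring direction, from $i$ to $\{2n,4n\}$. Put $\Lambda=\max_i2^{k_i}E_i$, so that $\Lambda(0)=1$.

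The derivatives of $y_{i+1}-y_i$ and $z_i$ are bounded by $5\ell\max_{|j-i|\le2}E_j$. Hence $\Lambda(t)\le1+20\ell\int_0^t\Lambda$, and $\Lambda(t)\le e^{20\ell t}$. It follows that $|u_n|,|u_{3n}|\le4\ell\,2^{-n}e^{20\ell t}$. Therefore

$$
e^{-at}\big(y_n(t)-y_{3n}(t)\big)\ge1-\tfrac25\,2^{-n}e^{20\ell t}.
$$

Take $t=n\ln2/(20\ell)$. □

### 4.2. Oscillating unstable modes

**Theorem 14.** *Suppose that $B$ has a nonreal eigenvalue with real part $a>0$, and let $0<a'<a$. Fix either type of ring, and let all agents use an admissible homogeneous map $H$ in (3). For every sufficiently large $m$, the undisturbed closed loop has a solution with*

$$
\limsup_{t\to\infty}e^{-a't}\epsilon(t)=\infty . \tag{14}
$$

*Proof.* Put $h=2\pi/m$. We look for a rotating wave in which, apart from a motion common to all agents,

$$
(y_j,z_j,u_j)(t)=e^{\mu t}(Y,Z,U)(\nu t+jh),
$$

with $2\pi$-periodic profiles. The numbers $\mu$ and $\nu$ are among the unknowns.

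*Step 1: spectral data.* Among the eigenvalues of $B$ with real part $a$, let $\lambda=a+\mathrm i\omega$ have the largest imaginary part. Then $\omega>0$, and $a+\mathrm ik\omega$ is not an eigenvalue for any integer $k\ge2$. Let $E\subset\mathbb C^l$ be the generalized eigenspace of $\lambda$, and let $\Pi$ be the spectral projection onto $E$.

Choose $0<\delta<\min\{a-a',\omega/2\}$ so small that, whenever $\kappa=\mu+\mathrm i\nu$ satisfies $|\kappa-\lambda|\le\delta$,

- $\kappa I-B$ is invertible on $\ker\Pi$;
- $(\mu+\mathrm ik\nu)I-B$ is invertible for every $k\ge2$.

This is possible because $\nu>\omega/2$, so only finitely many $k$ need to be checked. The inverses in the second condition are $O(1/k)$, uniformly in $\kappa$. Note also that $\mu>a'$.

By rescaling a Jordan basis, choose a Hermitian product on $E$, linear in its first argument, whose norm satisfies $|(B-\lambda I)\varphi|\le\delta|\varphi|/2$. Let $S$ be the unit sphere of $E$. Choose $\varrho>0$ so that $|\Pi C\hat U_1|\le\delta/2$ whenever $\|U(\theta)\|\le\varrho$ almost everywhere.

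Let $\mathcal K$ be the set of measurable $2\pi$-periodic functions $W=(U,V)$, with values in $\mathbb R^q\times\mathbb R^p$, such that $\|W(\theta)\|\le\varrho$ almost everywhere. In the weak $L^2$ topology, $\mathcal K$ is compact, convex, and metrizable. None of these choices depends on $m$.

*Step 2: the profiles.* For $(\varphi,W)\in S\times\mathcal K$, define

$$
\zeta=(B-\lambda I)\varphi+\Pi C\hat U_1,\qquad
\kappa=\mu+\mathrm i\nu=\lambda+\langle\zeta,\varphi\rangle,\qquad
\eta=\zeta-\langle\zeta,\varphi\rangle\varphi .
$$

Then $|\kappa-\lambda|\le\delta$, $\eta\perp\varphi$, and

$$
(\kappa I-B)\varphi=\Pi C\hat U_1-\eta . \tag{15}
$$

Define real periodic functions $Y$ and $Z$ by

$$
\begin{aligned}
\hat Y_0&=0,\\
\hat Y_1&=\varphi+\big((\kappa I-B)|_{\ker\Pi}\big)^{-1}(I-\Pi)C\hat U_1,\\
\hat Y_k&=\big((\mu+\mathrm ik\nu)I-B\big)^{-1}C\hat U_k\qquad(k\ge2),\\
\hat Z_k&=\hat V_k/(\mu+\mathrm ik\nu)\qquad(k\ge0),
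\end{aligned}
$$

with conjugate coefficients for negative $k$. The multipliers are $O(1/k)$. By the Cauchy–Schwarz inequality, the series therefore converge uniformly in $\theta$ and in $(\varphi,W)$. Each coefficient is continuous on $S\times\mathcal K$. Hence $(Y,Z)$ is bounded and depends continuously on $(\varphi,W)$ in the supremum norm.

Comparing Fourier coefficients and using (15), we obtain

$$
\begin{aligned}
\nu Y'+\mu Y&=BY+CU-C\hat U_0-2\operatorname{Re}(\eta e^{\mathrm i\theta}),\\
\nu Z'+\mu Z&=V .
\end{aligned} \tag{16}
$$

Thus $Y$ and $Z$ are Lipschitz, with a constant independent of $(\varphi,W)$ and $m$.

The argument of the protocol along these profiles is

$$
X(\theta)=\Big(Z(\theta),\ \big(Y(\theta+jh)-Y(\theta),\ Z(\theta+jh)-Z(\theta)\big)_{j\in J}\Big).
$$

Uniformly on $S\times\mathcal K$,

$$
\|X-(Z,0)\|_{[0,2\pi]}=O(1/m). \tag{17}
$$

*Step 3: a fixed point.* Let $\ell>0$ be a linear growth constant of $H$. Define the cutoff

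$$
s=\frac{\varrho}{\max\{\varrho,\ \ell\|X\|_{[0,2\pi]}\}}\in(0,1],
$$

which is continuous on $S\times\mathcal K$. Let $\Sigma(\varphi,W)$ be the set of measurable selections of $sH(X(\cdot))$. It is a nonempty convex subset of $\mathcal K$. By Lemma 2, $\Sigma$ has a closed graph. For $t\in[0,1]$, put

$$
\Psi_t(\varphi,W)=\Big\{\frac{\varphi+t\eta}{|\varphi+t\eta|}\Big\}\times\big((1-t)W+t\,\Sigma(\varphi,W)\big).
$$

The denominator is at least one, since $\eta\perp\varphi$. The map $\Psi_0$ is the identity.

The circle acts continuously and freely on $S\times\mathcal K$ by

$$
\alpha\cdot(\varphi,W)=\big(e^{\mathrm i\alpha}\varphi,\ W(\cdot+\alpha)\big).
$$

This action leaves $\kappa$ and $s$ unchanged, multiplies $\eta$ by $e^{\mathrm i\alpha}$, and shifts $Y$, $Z$, and $X$ by $\alpha$. So $\Psi_t$ commutes with the action and induces maps on the compact metrizable quotient $\mathcal Q$.

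The induced family has a compact graph, so it is jointly upper semicontinuous. The quotient map is injective on each set $\{\varphi\}\times\mathcal K$. Hence the induced values are homeomorphic to compact convex sets.

Let $n=\dim_{\mathbb C}E$. On the open part of $\mathcal Q$ where a given coordinate of $\varphi$ is nonzero, each orbit has exactly one point at which that coordinate is positive. This part is therefore homeomorphic to $\mathbb C^{n-1}\times\mathcal K$. The $n$ such parts cover $\mathcal Q$, so $\mathcal Q$ is an ANR. Contracting $W$ linearly to zero deforms $\mathcal Q$ onto $\mathbb{CP}^{n-1}$. Its Euler characteristic is thus $n\ne0$.

By Lemma 3, there are $(\varphi,W)$ and $\alpha$ with $\alpha\cdot(\varphi,W)\in\Psi_1(\varphi,W)$. In particular,

$$
e^{\mathrm i\alpha}\varphi=\frac{\varphi+\eta}{|\varphi+\eta|}.
$$

Since $\eta\perp\varphi$, this forces $\eta=0$ and $e^{\mathrm i\alpha}=1$. For every $m$, we have therefore found a point of $S\times\mathcal K$ at which

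$$
\eta=0,\qquad (U,V)(\theta)\in sH(X(\theta))\quad\text{almost everywhere}. \tag{18}
$$

*Step 4: the growing solution.* Choose one point satisfying (18) for each $m$. There are two cases.

(1) *The cutoff equals one for all large $m$.* For such $m$, let $\dot{\bar y}=B\bar y+e^{\mu t}C\hat U_0$, and set

$$
y_j=\bar y+e^{\mu t}Y(\nu t+jh),\qquad (z_j,u_j)=e^{\mu t}(Z,U)(\nu t+jh).
$$

By (16), (18), and homogeneity, this solves the closed loop on the ring. The first Fourier coefficient of $Y(\cdot+h)-Y$ is $(e^{\mathrm ih}-1)\hat Y_1$. It is nonzero because $\Pi\hat Y_1=\varphi$. Since $\mu>a'$, (14) follows.

(2) *The cutoff is less than one for infinitely many $m$.* For these $m$, $\|X\|_{[0,2\pi]}>\varrho/\ell$. Pass to a subsequence along which the chosen points converge in $S\times\mathcal K$. By (17), the profile $Z$ of the limit point satisfies $\|Z\|_{[0,2\pi]}\ge\varrho/\ell$, and the cutoffs converge to some $s\in(0,1]$. Lemma 2 gives $(U,V)\in sH(Z,0)$ almost everywhere. Define

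$$
z(t)=e^{\mu t/s}Z(\nu t/s),\qquad u(t)=s^{-1}e^{\mu t/s}U(\nu t/s).
$$

By (16) and homogeneity, $(u,\dot z)\in H(z,0)$. On any ring of the given type, give all agents this $z$, this $u$, and the same initial state $y_j(0)$. All relative signals then vanish, so this is a closed-loop solution. Since $Z\ne0$ and $\mu/s>a'$, (14) holds. □

*Proof of Theorem 7.* Sufficiency follows from Theorem 11, with $\gamma=0$ for part (a).

For necessity, suppose that a regular protocol satisfies (4) on all rings of one type. By Lemma 8, so does the model $H$ of $F_{|J|}$. Thus $\epsilon$ is bounded along every undisturbed solution for $H$. Theorem 14 now excludes nonreal eigenvalues with positive real part, which proves (a).

For (b), multiply $(y,z,u)$ by $e^{\gamma t}$. This maps the undisturbed solutions bijectively onto those for the matrix $B+\gamma I$ and the homogeneous map $H+(0,\gamma z_i)$. The transformed error $e^{\gamma t}\epsilon(t)$ is bounded on every ring. By Theorem 14, $B+\gamma I$ has no nonreal eigenvalue with positive real part. □

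*Remark 15.* The proof of Theorem 14 also works when agents receive information from all nodes within a fixed number of hops on the ring, since (17) still holds.

The nonsmoothness in (6) is essential. If a protocol is a function that vanishes at $0$ and is differentiable there, it has a linear model. On a ring, the Fourier mode $e^{\mathrm ijh}$ of that model obeys a linear system. As $h\to0$, its matrix tends to a block triangular matrix with diagonal block $B$. By Lemma 8, such a protocol cannot achieve damped consensus for any exponentially unstable agent.

### 4.3. One clock state removes the obstruction

Let $B$ now have an arbitrary spectrum. In real Jordan coordinates, $B=A+\Omega$, where $A$ is upper triangular, $\Omega$ is skew-symmetric, and $A\Omega=\Omega A$. The diagonal entries of $A$ are the real parts of the eigenvalues.

Choose $P$ as before. Choose $b>0$ with $b>\gamma+A_{kk}$ for all $k$, and choose $c\ge4b$. Keep (5), and replace (6) by

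$$
v_i=c\,e^{\Omega\tau_i}\max_{j\in N_i}\big[e^{-\Omega\tau_i}(r_j-r_i)\big]_+,\qquad
\dot\tau_i=1+\frac1{|N_i|}\sum_{j\in N_i}(\tau_j-\tau_i). \tag{19}
$$

The scalar clocks $\tau_i$ have arbitrary initial values. They are not included in $\epsilon$, and their equations are assumed free of disturbances and noise.

**Theorem 16.** *Let $\gamma>0$ and let $(B+\gamma I,C)$ be stabilizable. On every strongly connected graph, protocol (5), (19) satisfies (4) with rate $\gamma$. The constant $M$ depends on the graph and on $\operatorname{osc}\tau(0)$.*

*Proof.* The variables $\tau_i-t$ obey a linear consensus system, so they converge exponentially to a common value $\tau^*$. Put $\vartheta(t)=\max_i|\tau_i(t)-t-\tau^*|$. Then $\int_0^\infty\vartheta\le M\operatorname{osc}\tau(0)$.

Let $x_i=e^{-\Omega(t+\tau^*)}r_i$ and $R_i=e^{\Omega(\tau_i-t-\tau^*)}$. The matrix $R_i$ is orthogonal, and $\|R_i-I\|\le\|\Omega\|\vartheta$. By (7), apart from terms bounded by $M\|w\|$,

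$$
\dot x_i=Ax_i+cR_i\max_{j\in N_i}[R_i^{-1}(x_j-x_i)]_+ .
$$

Hence Lemma 10 applies with $\operatorname{osc}f\le M(\vartheta\operatorname{osc}x+\|w\|)$. The function $g=e^{\gamma't}\operatorname{osc}x$ therefore satisfies

$$
g(t)\le M\Big(g(0)+\int_0^te^{\gamma's}\|w(s)\|\,ds\Big)+M\int_0^t\vartheta(s)g(s)\,ds .
$$

Gronwall's inequality gives (12), with an additional factor $\exp(M\int_0^\infty\vartheta)$. The bounds for $z_i$ and $y_i-y_j$ follow as in Theorem 11. □

Every stabilizable pair satisfies the hypothesis for some $\gamma>0$. So on fixed strongly connected graphs, a time reference can always take the place of adaptive gains.

## 5. Node-Based Designs

In a node-based design, an agent sees only one aggregate of its neighbors. Let $a_{ij}>0$ for $j\in N_i$, with $\sum_ja_{ij}=1$. A *node-based protocol* is a single admissible map $F$, independent of these weights and used as follows:

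$$
(u_i,\ \dot z_i-d_i')\in F\Big(z_i,\ \sum_{j\in N_i}a_{ij}(y_j-y_i,\ z_j-z_i)+n_i\Big). \tag{20}
$$

Damped consensus now means that (4) holds on every such weighted strongly connected graph. Lemma 8 and its proof apply unchanged.

**Theorem 17.** *Let $(B,C)$ be stabilizable. A regular node-based protocol achieving damped consensus exists if and only if $B$ has no eigenvalue with positive real part. Necessity holds already for undirected graphs with four agents.*

*Proof.* Sufficiency is the design of [2]. Use (5) with $v_i=\sum_ja_{ij}(r_j-r_i)$, and argue as for $r^2$ in Theorem 11.

For necessity, Lemma 8 lets us assume that the protocol is a homogeneous map $H$. First consider any solution of $(u,\dot z)\in H(z,n)$ with $z(0)=0$. On one fixed graph, give all agents this $z$, this $u$, the noise $n$, and the same initial state. This is a closed-loop solution with $\epsilon(0)=0$. By (4) and the linear growth of $H$, there is a constant $M_0$ such that

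$$
\|z\|_{[0,t]}\le M_0\|n\|_{[0,t]},\qquad \|u\|_{[0,t]}\le M_0\|n\|_{[0,t]}. \tag{21}
$$

Now give the edges $\{1,2\}$ and $\{3,4\}$ weight $1-\alpha$, and the edges $\{1,3\}$ and $\{2,4\}$ weight $\alpha$. Take an undisturbed solution with $z(0)=0$ in which agent 2 copies agent 1 and agent 4 copies agent 3. Put $x=y_1-y_3$. The aggregate signals of agents 1 and 3 are $\mp\alpha(x,z_1-z_3)$. If $4M_0\alpha\le1$, then (21) gives $\|z_1-z_3\|_{[0,t]}\le\|x\|_{[0,t]}$, and hence

$$
\|u_1-u_3\|_{[0,t]}\le4M_0\alpha\|x\|_{[0,t]}. \tag{22}
$$

Suppose that $B$ has an eigenvalue with positive real part. Choose $\beta>0$ smaller than all such real parts, and take $x(0)\ne0$ in the unstable subspace of $B-\beta I$. By (4), $\tilde x=e^{-\beta t}x$ is bounded. Put $R=\sup_t\|\tilde x(t)\|>0$. By (22),

$$
\dot{\tilde x}=(B-\beta I)\tilde x+f,\qquad \|f(t)\|\le4M_0\|C\|\alpha R\quad\text{almost everywhere}.
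$$

The matrix $B-\beta I$ has no eigenvalue on the imaginary axis. Integrate the stable component forward from its initial value zero. Integrate the bounded unstable component backward from infinity. This gives $R\le M_1\operatorname*{ess\,sup}\|f\|$, where $M_1$ depends only on $B$ and $\beta$. Thus $1\le4M_0M_1\|C\|\alpha$, which fails for small $\alpha$. □

*Remark 18.* In [13], edge-based and node-based designs are compared by speed and computational cost. Theorems 7 and 17 show that, within the regular class, they also differ in what they can achieve. For $\dot y_i=y_i+u_i$, a memoryless edge-based protocol achieves damped consensus, whereas no regular protocol of the form (20) does.

## 6. Examples

All statements in this section follow from the results above. No simulation is used.

*A scalar unstable agent.* Let $\dot y_i=y_i+u_i$. On an undirected ring, the linear protocol $u_i=c\sum_j(y_j-y_i)$ gives consensus only if $4c\sin^2(\pi/m)>1$. For $m=1000$, this requires $c>25330$.

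By (13), the protocol $u_i=c\max_j[y_j-y_i]_+$ with $c=8$ gives $\epsilon(t)\le2^De^{-t}\epsilon(0)$ on every strongly connected graph. A larger gain reduces the overshoot. On the ring with $m=1000$, the choice $c=4000$ gives $\epsilon(t)\le2e^{-t}\epsilon(0)$.

*Integrator chains.* For a chain of any order, all eigenvalues are real and the agent is controllable. Hence (5), (6) achieves any prescribed uniform rate. The instability found in [6] for static linear protocols does not occur.

*The boundary of solvability.* Consider the controllable pair

$$
B=\begin{pmatrix}1&1\\ \chi&1\end{pmatrix},\qquad C=\begin{pmatrix}0\\1\end{pmatrix},
$$

with eigenvalues $1\pm\sqrt\chi$. For $\chi\ge0$, every uniform rate is achievable with fixed gains. For every $\chi<0$, no regular protocol achieves damped consensus, while the protocol with clocks achieves every rate. The example also shows that, at $\chi=0$, a regular protocol cannot have a margin against model errors that is uniform over all graphs.

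## 7. Conclusion

For known stabilizable linear agents on fixed strongly connected graphs, we have determined when a regular time-invariant protocol can be both fully distributed and completely damped. An edge-based protocol exists exactly when the exponentially unstable eigenvalues are real, and then fixed gains suffice. A node-based protocol with unknown weights exists exactly when there are no such eigenvalues. In the edge-based case, one undisturbed clock per agent removes the spectral condition.

Three questions remain open here. The necessity proofs do not cover protocols without a homogeneous model. The max-coupling needs strong connectivity rather than only a spanning tree. Finally, it does not preserve the average of the states, so extending it to the minimization of a sum of costs requires a further idea.
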